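# Asymptotic linearization of nonlinear source mixtures without isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear blind source separation (BSS) is ill-posed in general, yet a linear encoder can invert a random two-layer mixture $x=Bf(As+a)$ in high dimension. The asymptotic linearization theorem of Isomura and Toyoizumi states that principal component analysis (PCA) recovers $N_s$ sources from $N_x$ inputs, up to an orthogonal matrix, with mean squared error of order $N_s/N_x+1/N_s$ per source. This rate requires a square, well-conditioned $B$, an odd $f$ and symmetric sources. We remove these requirements. For every fixed $B$ of rank $r$, whatever its shape and singular values, a linear encoder computed from the covariance and one higher cumulant of the inputs has error $O((N_s/r+1/N_s)^{1-\epsilon})$, for any $\epsilon>0$. The nonlinearity may be discontinuous. A lower bound shows that, as $N_s$ grows, linear recovery is possible if and only if $r/N_s\to\infty$. PCA, in contrast, can fail even when $B$ is invertible and arbitrarily large.

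## 1 Introduction

BSS asks for independent hidden sources given only their mixtures. Linear mixtures are separated by independent component analysis (ICA) (Comon, 1994), whereas nonlinear mixtures admit infinitely many spurious solutions (Hyvärinen & Pajunen, 1999). Positive results therefore use extra structure, such as auxiliary variables (Khemakhem et al., 2020), nonlinearities that act on each sensor separately (Lyu & Fu, 2022), or polynomial generators (Chen et al., 2022). Others pair piecewise affine maps with Gaussian mixture sources (Kivva et al., 2022), or analytic maps with source densities that have kinks (Manring & Huang, 2026).

Isomura and Toyoizumi (2018) used dimensionality instead. When many random nonlinear bases are driven by fewer sources, their linear parts dominate the covariance, and PCA finds them. Their calculation is to leading order. Rigorous covariance approximations of this kind appear in the theory of random features (Mei et al., 2022; Hu & Lu, 2023). To pass from the bases to the inputs, however, the matrix $B$ must preserve the eigenvalue gap, which is why they assume it to be nearly isotropic. They point out that without the gap, the sources might be indistinguishable from nonlinear transformations of them.

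We show that no such gap is needed, and that the rank of $B$ determines whether linearization is achievable. Our encoder takes singular vectors of a cumulant tensor of whitened inputs, a device from linear BSS (Cardoso, 1989; De Lathauwer et al., 1994). Higher cumulants are also known to reveal structure hidden from PCA in spiked models (Conde Mendes et al., 2026). What we add is a cumulant built from two levels of whitening, together with an error bound that is uniform in $B$.

## 2 Results

### 2.1 Overview

Write $d=N_s$. Sources $s\in\mathbb R^d$ generate inputs

$$x=Bf(As+a),\qquad A\in\mathbb R^{N_f\times d},\quad B\in\mathbb R^{N_x\times N_f},\tag{1}$$

where $f$ acts element-wise and the entries of $A$ and $a$ are independent $\mathcal N[0,1/d]$ variables. The operations $\mathrm E$, $\mathrm{Cov}$ and the joint cumulant $\mathrm{cum}$ are taken over $s$, while $\mathbb E$ averages over $(A,a)$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. We make three assumptions.

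1. The sources are independent copies of a fixed variable with zero mean, unit variance and finite moments of all orders. This variable takes at least three values or equals $\pm1$.
2. The function $f$ is measurable, polynomially bounded and not almost everywhere affine. Let $\hat f_j$ be the mean of $f(\xi)\mathrm{He}_j(\xi)$, where $\xi$ is a unit Gaussian and $\mathrm{He}_j$ is the monic Hermite polynomial. We require $\hat f_1\ne0$, and let $k\ge2$ be the next index with $\hat f_k\neq0$.
3. $B=B_0B_1$, where $B_1$ is **any** deterministic matrix, of rank $r\ge1$. The square matrix $B_0$ has condition number at most $\kappa$ and may depend on $(A,a)$.

For ReLU $k=2$, and for the sign and cubic functions $k=3$. Taking $B_1=I$ gives the isotropic setting of Isomura and Toyoizumi. Taking $B_0=I$ gives an arbitrary fixed $B$.

### 2.2 A cumulant tensor can locate the sources after whitening

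Let $\bar x=x-\mathrm E[x]$ and $\Sigma=\mathrm{Cov}[x]$, and define the effective dimension $\mathrm{df}_\Sigma(\tau)=\mathrm{tr}[\Sigma(\Sigma+\tau I)^{-1}]$. For $0<n<\operatorname{rank}\Sigma$, the inputs whitened at level $n$ are

$$z^{(n)}=(\Sigma+\tau I)^{-1/2}\bar x,\qquad\text{where }\mathrm{df}_\Sigma(\tau)=n.$$

Fix $\epsilon\in(0,1)$, and let $K$ be the absolute constant chosen in Section 4.5. We use the two levels

$$z=z^{(m)},\qquad z^\circ=z^{(Kd)},\qquad m=\min\{\tfrac14\operatorname{rank}\Sigma,\ d^{2-\epsilon/2}\},$$

and form the cumulant tensor of order $k+1$

$$T=\mathrm{cum}(z;\,z,\underbrace{z^\circ,\dots,z^\circ}_{k-1}).\tag{2}$$

The semicolon means that the tensor is read as a matrix whose rows correspond to the first index. Let the columns of $P$ be its $d$ leading left singular vectors. The encoder is

$$u=P^Tz.\tag{3}$$

If $m<Kd$, we set $u=0$. This encoder is linear in $\bar x$ and uses only the input distribution and the integers $d$ and $k$.

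The motivation is as follows. Whitening removes the excess variance of the source directions. Each source, however, still influences about $m$ nonlinear components, whereas each nonlinear component is almost independent of the others. Source directions therefore give $T$ squared singular values of order $m/d$. Using the low level $z^\circ$ in all but two arguments limits the interactions among nonlinear components.

### 2.3 Asymptotic linearization theorem for arbitrary mixing matrices

**Theorem (linearization without isotropy).** *Under Assumptions 1–3, for every $\epsilon,\delta\in(0,1)$, the encoder (3) satisfies*

$$\min_{\Omega^T\Omega=I}\ \frac1{N_s}\mathrm E\big[|u-\Omega s|^2\big]\le C\left(\frac{N_s}{r}+\frac1{N_s}\right)^{1-\epsilon}\tag{4}$$

*with probability at least $1-\delta$ over $(A,a)$. The constant $C$ depends only on $f$, the source distribution, $\kappa$, $\epsilon$ and $\delta$. It does not depend on $N_s$, $N_f$, $N_x$ or $B_1$.*

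The theorem covers singular values that decay arbitrarily fast. It also covers $N_f\gg N_x$, where the bases cannot be recovered linearly from the inputs.

### 2.4 No linear encoder can dispense with large rank

**Proposition.** *Under Assumptions 1–3, there is $c>0$ such that the following hold with probability tending to one as $N_s\to\infty$.*

*(a) If $r\le N_s^{2-\epsilon}$, then every matrix $W$, even one chosen with knowledge of the generative process, satisfies*

$$\frac1{N_s}\mathrm E\big[|W\bar x-s|^2\big]\ge \frac{c\,N_s}{N_s+r}.$$

*(b) For any $N_x=N_f\ge N_s$, there is a deterministic invertible $B$ for which every linear function of the first $N_s$ principal components has error at least $c$ per source.*

By (4) and (a), a linear encoder with vanishing error exists exactly when $r/N_s\to\infty$, and in that case one can be found blindly. For $N_s\le r\le N_s^{2-\epsilon}$, the exponent in (4) is optimal up to $\epsilon$.

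## 3 Discussion

Isotropy matters for PCA, but it is not needed for linearization. At the level of consistency, blind linear encoders perform as well as supervised ones under every deterministic matrix $B$.

This generality has costs. The exponent in (4) loses $\epsilon$, and the error is averaged over sources, whereas Isomura and Toyoizumi give a leading-order formula for the whole error covariance in the isotropic case. We do not claim that the term $1/N_s$ is optimal. Like their theorem, ours uses population statistics and ends at the linear mixture $\Omega s$. Sample complexity and the subsequent ICA step are not analyzed. Ill-conditioned matrices chosen after seeing $A$ are not covered either.

## 4 Methods

### 4.1 Notation and decomposition

The left side of (4) is at most 2, because $\mathrm{Cov}[z]\preceq I$. We may therefore take $d$ large. We use two order symbols, both uniform in $N_x$, $N_f$ and $B_1$.

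- $X=\mathcal O(\alpha)$ means $\|X\|_p:=(\mathbb E|X|^p)^{1/p}\le C_p\alpha$ for every $p\ge2$.
- $X\lesssim\alpha$ means that, for every $\delta>0$ and large $d$, $X\le C_\delta\alpha$ with probability at least $1-\delta$.

Let $\varphi(y)=f(y)-\hat f_0-\hat f_1y$. Absorbing a scalar into $B$, we assume that $\varphi(\xi)$ has unit variance. We call $g_i=(A_i,a_i)$ a *Gaussian unit* and put

$$y_i=A_i\cdot s+a_i,\qquad \mu=\mathbb E[\varphi(y_i)],\qquad \phi_i=\varphi(y_i)-\mu-\mathrm E[\varphi(y_i)-\mu].$$

The $\phi_i$ are independent random functions of $s$, centered under both $\mathrm E$ and $\mathbb E$.

Define *unit 0* by $y_0=d^{-1/2}\sum_l(s_l^2-1)$. Given $s$, the variable $y_i$ is Gaussian with variance $q=1+d^{-1/2}y_0+d^{-1}$. Hence $\mu=\Phi(q)$, where $\Phi$ is analytic on $(0,\infty)$, polynomially bounded, and zero at 1.

If $\Phi\equiv0$ or $s_l=\pm1$, then $\mu$ is constant, and all terms containing $R$ below are omitted. Otherwise, let $R$ be $\mu$ standardized to zero mean and unit variance. With $\bar s=d^{-1/2}\sum_ls_l$, the pair $(y_0,\bar s)$ converges with all moments to a nondegenerate Gaussian pair. If the zero of $\Phi$ at 1 has order $j$, then $d^{j/2}\mu$ is asymptotic to a nonzero multiple of $y_0^j$. This has two consequences.

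- By Taylor's theorem, $R$ is a polynomial in $y_0$ with bounded degree and coefficients, up to an error of any prescribed order $d^{-M}$ in all moments.
- By symmetry, $|\mathrm E[Rs]|=|\mathrm E[R\bar s]|$, and this has a limit below 1. Thus $\mathrm{Cov}[(s,R)]\asymp I$.

A *filter of size $n$* is a deterministic matrix $V=(v_1,\dots,v_{N_f})$ with $\|V\|\le1$ and $|V|^2=n$. It gives the decomposition

$$w:=V\big(f(As+a)-\mathrm E[f(As+a)]\big)=Hs+JR+\psi,\tag{5}$$

where $H=\hat f_1VA$, $\psi=\sum_iv_i\phi_i$, and $J$ is a vector that may be arbitrarily large.

### 4.2 Lemma 1

Consider a joint cumulant of at most $k+1$ *legs*. Each leg is $y_i$ (*linear*), $\varphi(y_i)$ (*nonlinear*), or $R$, which lies on unit 0. A leg is *lone* if it is the only leg on its Gaussian unit.

A *diagram* has at least one vertex on each unit involved, and exactly one if that unit carries a single leg. Vertex $v$ has $\nu_v$ labeled slots. The slots are partitioned into *edges*, each meeting at least two vertices, so that the diagram is connected. We denote an edge by the units of its slots, for example $112$. An edge is *even* if each Gaussian unit occurs in it an even number of times.

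An edge $e$ with $|e|$ slots costs $|e|-2$ if it is even and $|e|-1$ otherwise. The vertex of a lone nonlinear leg is *deficient* if $\nu_v<k$, and then costs 1. The cost of a diagram is the sum of these costs.

**Statement.** *For any $p$ and $M$, the cumulant equals, up to an error $Cd^{-M}$ in $\|\cdot\|_p$, a sum of boundedly many terms*

$$\prod_v\frac{\mathrm E[Q_v^{(\nu_v)}(y_v)]}{\nu_v!}\ \prod_e\Big(c_e\sum_{l=1}^d\prod_{i\in e}A_{il}\Big)=\mathcal O(d^{-\mathrm{cost}/2})\tag{6}$$

*indexed by diagrams. Here $y_v$ is the variable of the unit of $v$, $A_{0l}=d^{-1/2}$, and $c_e$ is a joint cumulant of copies of $s_1$ and $s_1^2$. The $Q_v$ are polynomials with bounded degree and coefficients. For a lone leg, $Q_v$ is a Hermite truncation of its function. If all legs are lone, each diagram occurs once.*

*Proof.* We first reduce to polynomials. Let $F$ be polynomially bounded, with vanishing Hermite coefficients below order $D$. Let $X(s)$ be independent of unit $i$, and let $s'$ be an independent copy of $s$. Then

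$$\mathbb E_{g_i}\big(\mathrm E[F(y_i)X]\big)^2=\mathrm E[X(s)X(s')G(q,q',t)],\qquad t=(s\cdot s'+1)/d,\tag{7}$$

where $G$ is the mean of $F(y)F(y')$ for a centered Gaussian pair with variances $q,q'$ and covariance $t$.

The function $G$ is polynomially bounded and smooth near $(1,1,0)$. Differentiating the Gaussian density shows that its derivatives of order $j$ at that point are combinations of $\hat F_a\hat F_{a'}$ with $a+a'=2j$. They vanish for $j<D$. Since $q-1$, $q'-1$ and $t$ have order $d^{-1/2}$ in all moments, (7) is at most $Cd^{-D/2}\mathrm E[X^2]$.

Consequently, in each mixed moment of the legs, we may replace the product of the functions on one unit by its Hermite truncation. The error is bounded in every $\|\cdot\|_p$. By interpolation, it is at most $Cd^{-M}$ in any given one when $D$ is large. We do this for each unit, and also replace $R$ by a polynomial.

The cumulant is the coefficient of $\prod_jt_j$ in $\log\mathrm E\prod_j(1+t_jX_j)$, where the $X_j$ are the legs and $t_j^2=0$. After the replacements, the factor belonging to unit $i$ can be written as

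$$\exp\sum_S Q_S(y_i)\prod_{j\in S}t_j,$$

with $S$ ranging over nonempty sets of its legs and $Q_S$ polynomial. The coefficient is therefore a sum of joint cumulants of the $Q_S$, over partitions of the legs into such sets (compare Brillinger, 1969).

The cumulant of products of variables is the sum, over partitions of the factors that connect all the products, of the product of the cumulants of the blocks (Leonov & Shiryaev, 1959). Apply this to the monomials of the $Q_S$. Summing over the blocks that lie within one vertex gives the expression in (6).

The sum over $l$ for an edge has $d$ independent terms of order $d^{-|e|/2}$. These terms are centered unless the edge is even, which gives the edge costs. Finally, each cumulant of $y_i$ differs from that of $\xi$ by $\mathcal O(d^{-1/2})$. Hence $\mathrm E[Q^{(\nu)}(y_i)]=\hat Q_\nu+\mathcal O(d^{-1/2})$, and $\hat Q_\nu=0$ at a deficient vertex. $\square$

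### 4.3 Lemma 2

The *excess* of a diagram on $b$ units is its cost minus $(b-1)$. A *star* has $k$ two-slot edges joining one vertex to $k$ others. We consider only diagrams with a nonzero term (6).

**Statement.** *(a) The excess is nonnegative.*

*(b) Suppose that unit 0 is absent and some nonlinear leg is lone. Zero excess occurs only for a star centered at that leg, whose leaves are lone linear legs.*

*(c) Suppose that there are $k+1$ legs, and that legs 1 and 2 are lone and nonlinear. If unit 0 is present, zero excess occurs only for $k=2$ and the diagram $\{011,022\}$. If unit 0 is absent and the excess is at most 1, then all legs are lone. Up to exchanging 1 and 2, the diagram is then a star centered at 2 or one of*

$$\begin{aligned}k=2:&\quad\{112,23\},\ \{1122,13\},\ \{12,12,13\},\ \{123,12\},\ \{12,13,23\};\\ k=3:&\quad\{1122,13,24\},\ \{12,12,13,24\}.\end{aligned}$$

*The other legs are linear, except in the triangle $\{12,13,23\}$, where leg 3 is nonlinear.*

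*Proof.* Let edge $e$ meet $b_e$ units and have $\rho_e=|e|-b_e$ repeated slots. The incidence graph of units and edges has $\gamma=\sum_e(b_e-1)-(b-1)\ge0$ independent cycles, and

$$\text{excess}=\gamma+\sum_e(\rho_e-1_{e\text{ even}})+\#\{\text{deficient vertices}\}.\tag{8}$$

Even edges have $\rho_e\ge1$, which proves (a).

Every edge at a lone leg has $b_e\ge2$. There are at most $b-1+\gamma$ edges with $b_e\ge2$. Such an edge contributes zero to the sum in (8) only if it has no repeats or has the form $0ii$. Without unit 0, it contributes at least $\rho_e/2$.

In (b), zero excess therefore gives $k\le\nu_v\le b-1\le k$. This forces a star with $b=k+1$. A nonlinear leaf would be deficient.

For (c), first let unit 0 be present and the excess be zero. Since there are no cycles, the diagram contains at most one each of $011$, $022$ and an edge meeting both 1 and 2, and it does not contain all three. Thus $2k\le\nu_1+\nu_2\le b+1\le k+2$. Hence $k=2$, and only $\{011,022\}$ has $\nu_1=\nu_2=2$.

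Now let unit 0 be absent and the excess be at most 1. If vertex 1 or 2 is deficient, the argument for (b), applied to the other, gives a star. Otherwise, at most $1+\gamma$ edges meet both, so

$$2k\le\nu_1+\nu_2\le(b-1+\gamma)+(1+\gamma)+2(1-\gamma)=b+2\le k+3.$$

Thus $k\le3$.

For $k=3$, equality holds throughout. Then $b=4$, every edge joins two units, and 1 and 2 are joined by $12,12$ or by $1122$. The two remaining slots at these vertices attach to 3 and 4.

For $k=2$, we have $b=3$ and total cost at most 3. Edges of cost 1 have the form $ij$, and those of cost 2 have the form $123$, $iij$ or $iijj$. A single edge of cost 3 has only four slots. Imposing connectedness and $\nu_1,\nu_2\ge2$ leaves the stated list. $\square$

### 4.4 Lemma 3

**Statement.** *Let $p\ge2$.*

*(a) Let $\omega$ be a Hilbert-space-valued function of $b$ Gaussian units. For $\beta=1,\dots,b$, let $t_i^\beta$ be the tensor product of the $i$-th columns of one or more filters, the smallest of which has size $n_\beta$. Whenever this product has only one factor, assume that $\omega$ is centered in its $\beta$-th argument. Then*

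$$\Big\|\sum_{i_1,\dots,i_b\text{ distinct}}t^1_{i_1}\otimes\dots\otimes t^b_{i_b}\otimes\omega(g_{i_1},\dots,g_{i_b})\Big\|_p\le C_{p,b}\sqrt{n_1\cdots n_b}\,\|\omega\|_p.$$

*(b) Let $V$ be a filter of size $n$, and let $\Theta_i$ be independent copies of a centered random Hilbert–Schmidt operator $\Theta$. Then*

$$\Big(\mathbb E\Big\|\sum_iv_i\otimes\Theta_i\Big\|^p\Big)^{1/p}\le C_p\,n^{1/p}\Big(\|\Theta\|_p+\sqrt{n\|\mathbb E\,\Theta^T\Theta\|}\Big).$$

*(c) In the same setting, $\sum_{i,j}(v_i\cdot v_j)\Theta_i\Theta_j^T$ has mean $n\,\mathbb E\,\Theta\Theta^T$ and mean squared Frobenius deviation at most $Cn\|\Theta\|_4^4$.*

*Proof.* (a) Give each index an independent uniform color in $\{1,\dots,b\}$, as is usual for graph matrices (Ahn et al., 2016). The sum is $b^b$ times the average of the sums in which $i_\beta$ has color $\beta$. Conditioning on the other colors, we can treat one index at a time.

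For one index, the Marcinkiewicz–Zygmund inequality bounds the centered part by $C_p(\sum_i|t_i|^2)^{1/2}\|\omega\|_p$, and $\sum_i|t_i|^2\le n_\beta$. The mean part arises only when $t_i$ has several factors. In that case $|\sum_it_i|^2=\mathrm{tr}[GG']\le n_\beta$. Here $G$ is the Gram matrix of the smallest filter on the color class, and $G'\preceq I$ is the Hadamard product of the other Gram matrices.

(b) The noncommutative Rosenthal inequality (Junge & Xu, 2008) states that, for independent centered operators $X_i$ and the Schatten norm $S_p$,

$$\Big(\mathbb E\big\|\textstyle\sum X_i\big\|_{S_p}^p\Big)^{1/p}\le C_p\max\Big\{\big\|(\sum\mathbb EX_iX_i^T)^{1/2}\big\|_{S_p},\ \big\|(\sum\mathbb EX_i^TX_i)^{1/2}\big\|_{S_p},\ \big(\sum\mathbb E\|X_i\|_{S_p}^p\big)^{1/p}\Big\}.$$

For $X_i=v_i\otimes\Theta_i$, the two variance operators are $VV^T\otimes\mathbb E\,\Theta\Theta^T$ and $n\,\mathbb E\,\Theta^T\Theta$. Each has trace $n\|\Theta\|_2^2$. Now use $\|M^{1/2}\|_{S_p}\le\|M\|^{1/2-1/p}(\mathrm{tr}M)^{1/p}$ and $\sum|v_i|^p\le n$.

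(c) Terms with different unordered pairs $\{i,j\}$ are uncorrelated, and $|V^TV|^2\le n$. $\square$

### 4.5 Lemma 4

**Statement.** *For a filter of size $1\le n\le5d^{2-\epsilon/2}$, with probability tending to one,*

$$\|\mathrm{Cov}[\psi]-VV^T\|+\|\mathrm{Cov}[\psi,(s,R)]\|=o(1),\tag{9}$$

$$\|A^TV^TVA-(n/d)I\|\le C_0\big(1+\sqrt{n/d}\big),\tag{10}$$

*where $C_0$ is absolute. If $n\ge d$, then also $\mathrm{tr}\,\mathrm{Cov}[\psi]=(1+o(1))n$.*

*Proof.* We first show that every fixed function $h(s)$ with $\mathrm E[h^2]\le1$ satisfies

$$\mathbb E\big(\mathrm E[h\phi_i]\big)^2\le Cd^{-2}.\tag{11}$$

We may assume $\mathrm E[h]=0$. As in (7), the left side is $\mathrm E[h(s)h(s')\Gamma(q,q',t)]$, where $\Gamma$ is the Gaussian covariance of $\varphi(y)$ and $\varphi(y')$. At $t=0$, $\Gamma$ vanishes and $\partial_t\Gamma=\chi(q)\chi(q')$, where $\chi(1)=\hat\varphi_1=0$. Up to a remainder of order $d^{-2}$ in $L^2(s,s')$, $\Gamma$ is therefore a linear combination of

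$$t(q-1)(q'-1),\quad t^2,\quad t^2(q-1),\quad t^2(q'-1),\quad t^3.$$

Write $t=\tilde s\cdot\tilde s'/d$ with $\tilde s=(s,1)$. For unit tensors $X$, independence of the sources shows that $\langle X,\tilde s\rangle$ and $\langle X,\tilde s^{\otimes2}\rangle-\mathrm{tr}X$ are bounded in $L^4$, and that $\mathrm E\langle X,\tilde s^{\otimes3}\rangle^2\le Cd$. Since $|\mathrm{tr}X|\le\sqrt{d+1}$, Hölder's inequality gives

$$|\mathrm E[h(q-1)\tilde s]|\le \frac C{\sqrt d},\qquad|\mathrm E[h\tilde s^{\otimes2}]|+|\mathrm E[h(q-1)\tilde s^{\otimes2}]|\le C,\qquad|\mathrm E[h\tilde s^{\otimes3}]|\le C\sqrt d.$$

Each of the five monomials thus contributes $O(d^{-2})$, which proves (11).

Lemma 1 and its proof, together with $\mathrm E[\mu^2]=O(1/d)$, give for $i\ne j$

$$\mathrm E[\phi_i^2]-1=\mathcal O(d^{-1/2}),\qquad\mathrm E[\phi_i\phi_j]=\mathcal O(d^{-1}),\qquad|\mathrm E[\phi_i(s,R)]|=\mathcal O(d^{-1/2}).\tag{12}$$

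For the bound on $\mathrm E[\phi_is]$, contract it with an independent row $A_j$.

Lemma 3(b), (11) and (12) bound the cross-covariance in (9) by order $n^{1/p}(d^{-1/2}+\sqrt n/d)$. By Hölder's inequality, the diagonal error $\sum_i(\mathrm E[\phi_i^2]-1)v_iv_i^T$ has norm at most

$$\Big(\sum_i|v_i|^2\,\big|\mathrm E[\phi_i^2]-1\big|^p\Big)^{1/p}\lesssim n^{1/p}d^{-1/2}.$$

For the off-diagonal part, color the indices into two classes. Condition on the second class, and let $\psi'$ be its part of $\psi$. Lemma 3(b), applied to the functionals $h\mapsto\mathrm E[h\phi_j]$, bounds the $\|\cdot\|_p$ norm of $\|\mathrm{Cov}[\psi']\|^{1/2}$ by $C_pn^{1/p}$.

Now apply Lemma 3(b) to the first class with $\Theta_i=\mathrm E[\phi_i\psi'^T]$. Lemma 3(a) and (12) give $|\Theta_i|=\mathcal O(\sqrt n/d)$, and (11) gives $\|\mathbb E_{g_i}\Theta_i^T\Theta_i\|\le Cd^{-2}\|\mathrm{Cov}[\psi']\|$. The off-diagonal part therefore has norm $\lesssim n^{2/p}\sqrt n/d$. Taking $p$ large proves (9).

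The trace estimate follows from Lemma 3(c) applied to the same functionals. Finally, for a standard Gaussian vector $\zeta$, Bernstein's inequality gives

$$\Pr\big(\big||V\zeta|^2-n\big|>t\big)\le2e^{-c\min(t^2/n,\,t)}.$$

Taking $t=C(\sqrt{nd}+d)$ and a $1/4$-net of the unit sphere with at most $9^d$ points proves (10). $\square$

*Remark.* We fix $K\ge8$ so that $C_0(1+\sqrt\alpha)\le\alpha/2$ for all $\alpha\ge K/2$. Then $H^TH\asymp(n/d)I$ whenever $n\ge Kd/2$.

### 4.6 Lemma 5

Let $Kd\le m\le d^{2-\epsilon/2}$ be deterministic. Take filters $V$ and $V^\circ$ with sizes within a factor 2 of $m$ and $Kd$, and with nonlinear parts $\psi$ and $\psi^\circ$. Let $A_i^{[j]}$ be $A_i^{\otimes j}$ with all entries that have a repeated index set to zero. Define

$$Z_j=\sum_iv_i\otimes A_i^{[j]},\qquad\eta_i=\mathrm E[\phi_is],\qquad\Delta=\mathrm E[\psi s^T]=\sum_iv_i\eta_i^T.$$

Let $Y_0$ be $\hat f_kZ_k$, rearranged so that one source index labels the rows. For a matrix $M$, let $|M|_{(2d)}=\max_\Pi|\Pi M|$, where $\Pi$ ranges over orthogonal projectors of rank at most $2d$.

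**Statement.** *Let $\mathcal K=\mathrm{cum}(X_1;X_2,\dots,X_{k+1})$, where $X_1,X_2\in\{s,R,\psi\}$ and the other arguments lie in $\{s,R,\psi^\circ\}$.*

*(a) If $X_1\ne\psi$, then $|\mathcal K|^2\lesssim d$. The exception is $\mathrm{cum}(s;\psi,s,\dots,s)$, for which this holds after subtracting $Y_0$.*

*(b) We have $|Z_k|_{(2d)}^2\lesssim d$, and $|Y_0Y_0^T-\lambda I|^2\lesssim m$ for some $\lambda\asymp m/d$.*

*(c) If $X_1=\psi$, then $|\mathcal K|^2_{(2d)}\lesssim d(m/d)^{\epsilon/2}$. The exception is $\mathrm{cum}(\psi;\psi,s,\dots,s)$. For this tensor, the bound holds after subtracting $\Delta Y_0$ and, if $k=3$, constant multiples of the two tensors $d^{-1}H\otimes H$ that pair each $\psi$ index with a source index.*

*Proof.* Expand $\psi$ and $\psi^\circ$ over units, and group the terms by which unit indices coincide. Contract each argument $s$ with the row of a fresh Gaussian unit. This turns it into a lone linear leg and divides the squared norm by $d$ on average. We call the resulting scalar cumulant the *kernel* of the coincidence pattern.

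Suppose a pattern has $b$ units. Let $h\le2$ count the units that carry only legs from $\psi$, and let $\iota\in\{0,1\}$ indicate the presence of unit 0. Consider any part of the kernel that is $\mathcal O(d^{-(b-1+\alpha)/2})$ and is centered in the units of the lone nonlinear legs. By Lemma 3(a), its contribution has squared norm

$$\mathcal O\big(m^hd^{\,b-h-\iota}\,d^{-(b-1+\alpha)}\big)=\mathcal O\big(d^{1-\alpha-\iota}(m/d)^h\big).\tag{13}$$

We call a tensor *negligible* if its squared norm is $\lesssim d$. Since $m\le d^2$, this is the case whenever $\alpha+\iota\ge h$.

We next account for the subtraction of $\mu$ in $\phi_i$. On a lone leg, it centers the kernel in that unit and does not increase its order. On any other leg, write $\mu$ as the average of $\varphi$ over a fresh unit. The resulting terms have at least $b+1$ units, and they have two nonlinear legs of which one is lone. Lemma 2(a,b) gives $\alpha+\iota\ge2$, so they are negligible. It thus suffices to expand with $\varphi$ and then center in the lone nonlinear units.

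We simplify the diagrams named in Lemma 2(b,c) in two ways, each with an error that raises $\alpha$ by at least one.

- At nondeficient vertices of Gaussian units, we replace $\mathrm E[Q^{(\nu)}(y_i)]$ by $\hat Q_\nu$. We replace the sums for the edges $1122$ and $0ii$ by their means, $d^{-1}$ and $d^{-1/2}$.
- We require the remaining edges at a common vertex to have distinct labels $l$. By inclusion–exclusion, the corrections are products with merged edges. Merging raises the cost, except when $12,12$ becomes $1122$. We keep that correction and treat it as above.

*Part (a).* Here $h\le1$. Only $h=1$ and $\alpha=\iota=0$ can contribute. By Lemma 2(b), the diagram is the star in $\mathrm{cum}(s;\psi,s,\dots,s)$. Its $k!$ labelings cancel the factor $1/k!$ in (6), and it gives $Y_0$.

*Part (b).* By (a), $\hat f_kZ_k$ differs negligibly from the part of $\mathrm{cum}(\psi;s,\dots,s)$ with distinct source indices. The entries of that part are $\mathrm E[\psi s_{l_1}\cdots s_{l_k}]$. By Bessel's inequality, its squared operator norm is at most $k!\|\mathrm{Cov}[\psi]\|\lesssim1$. This proves the first bound. The second is Lemma 3(c) with $\Theta_i=A_i^{[k]}$ read as a $d\times d^{k-1}$ matrix, for which $\mathbb E\,\Theta\Theta^T=d^{-k}(d-1)\cdots(d-k+1)I$.

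*Part (c), patterns with $h\le1$.* Patterns with $h=0$ are negligible. If the unit counted by $h$ carries a lone leg, the only non-negligible term is again the star. It gives $\hat f_kZ_k$, which is covered by (b).

Otherwise legs 1 and 2 share that unit, and the tensor has the form $\sum_iv_i\otimes v_i\otimes\omega_i$. Lemma 2(a) and Lemma 3(a), applied conditionally on $g_i$, give $|\omega_i|=\mathcal O(1)$. For every projector $\Pi$ of rank at most $2d$, the bound $\|V\|\le1$ and Hölder's inequality give

$$\Big|\sum_i\Pi v_i\otimes v_i\otimes\omega_i\Big|^2\le\sum_i|\Pi v_i|^2|\omega_i|^2\le(2d)^{1-1/p}\Big(\sum_i|v_i|^2|\omega_i|^{2p}\Big)^{1/p}\lesssim d(m/d)^{1/p}.$$

Take $p\ge2/\epsilon$.

*Part (c), patterns with $h=2$.* Only the diagrams of Lemma 2(c) remain. They fall into three groups.

First, consider those with an even edge. After simplification, $\{011,022\}$, $\{1122,13\}$ and $\{1122,23\}$ are constant in at least one of units 1 and 2, so centering removes them. The diagram $\{1122,13,24\}$ and its mirror image give multiples of $d^{-1}H\otimes H$. The missing terms with equal unit indices have squared norm $\mathcal O(m/d^2)$ by Lemma 3(a).

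Second, consider the star centered at 2, together with $\{112,23\}$ if $k=2$. Their kernel is

$$\hat f_k\big\langle A_2^{[k]},\eta^*\otimes A_3\otimes\dots\otimes A_{k+1}\big\rangle,\qquad\eta^*_l=\mathrm E[Q'(y_1)]A_{1l}+\tfrac12\mathrm E[s_1^3]\,\mathrm E[Q''(y_1)]A_{1l}^2.$$

Changing $\eta^*$ by a function of $g_1$ with norm $\mathcal O(1/d)$ produces an error with $\alpha=2$. For $k>2$, the second term of $\eta^*$ is of this size, so including it is harmless. Lemma 1 applied to $\mathrm{cum}(\varphi(y_1),y_2)$ shows that $|\eta^*-\mathrm E[\varphi(y_1)s]|=\mathcal O(1/d)$. After centering, we may therefore replace $\eta^*$ by $\eta_1$.

Summing over units gives $\Delta Y_0$. The missing terms with equal unit indices have squared norm $\mathcal O(m/d)$ by (12) and Lemma 3(a). The mirror diagrams give $\hat f_kZ_k$ with $\Delta$ applied to one source index, which is covered by (b) and (9).

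Third, consider $\{12,12,13\}$, $\{123,12\}$, the triangle, $\{12,12,13,24\}$ and their mirror images. Regard $Z_j$ as a map from $j'$ of its source indices to all its other indices. The corresponding $\Theta=A_i^{[j]}$ is centered and satisfies $\|\mathbb E\,\Theta^T\Theta\|\le j'!\,d^{-j'}$. By Lemma 3(b), the norm of this map is at most $C_pm^{1/p}$ in $\|\cdot\|_p$ when $j'\ge2$. For the analogous $Z_2^\circ$ built from $V^\circ$, the same bound holds already for $j'=1$.

Color the indices as in Lemma 3(a), so that each $Z_j$ is restricted to one color class. Each tensor in this group, read as a map from its first index to the others, is then a composition of the following steps.

1. Unit 1 applies the transpose of $Z_2$ or $Z_3$, which produces source indices.
2. In $\{123,12\}$, the isometry $e_l\mapsto e_l\otimes e_l$ acts on one of these indices. In the triangle, $Z_2^\circ$ acts on one of them. Otherwise this step is absent.
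3. Unit 2 applies $Z_2$ or $Z_3$ to two source indices.

Its operator norm is therefore $\lesssim m^{3/p}$ for every $p\ge3$. By (13), its squared Frobenius norm is $\lesssim m^2/d^2$. Hence its squared $|\cdot|_{(2d)}$ norm is

$$\lesssim\min\{m^2/d^2,\ d^{1+\epsilon/4}\}\le d(m/d)^{\epsilon/2},$$

where we use the first entry for $m\le d^{3/2}$ and the second otherwise. $\square$

### 4.7 Properties of the whitened inputs

If $r<4Kd$, then $u=0$ and (4) holds trivially, so assume $r\ge4Kd$. Choose a filter with $r'=\min\{r,\lceil4d^{2-\epsilon/2}\rceil\}$ orthonormal rows in the row space of $B_1$. By (9), its output has nonsingular covariance, so $r'\le\operatorname{rank}\Sigma\le r$. Thus, with probability tending to one, $m$ equals the deterministic number $\min\{r/4,d^{2-\epsilon/2}\}$.

For $n\in\{Kd,m\}$, we claim that the following also hold with probability tending to one.

- **(W1)** For a filter of size $2n$, we have $z^{(n)}=L(Hs+JR+\psi)$ with $\|L\|,\|LH\|,|LJ|\le C$.
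- **(W2)** For a filter of size $n/2$, both $\Pi\psi$ and $\Pi's+M\psi$ are images of $z^{(n)}$ under matrices of bounded norm. Here $\|M\|\le C$, and $\Pi,\Pi'$ are orthogonal projectors of corank at most $d+1$ and $1$, respectively.
- **(W3)** The matrix $U=\mathrm E[zs^T]$ satisfies $d-|U|^2\le Cd^2/m$.

First let $B_0=I$. Define the deterministic number $\tau_n$ by $\mathrm{df}_{BB^T}(\tau_n)=n$, and put $D=BB^T+\tau_nI$. Then $V=D^{-1/2}B$ is a filter of size $n$, with output $w=D^{-1/2}\bar x$. By (5) and (9),

$$\Lambda:=D^{-1/2}(\Sigma+\tau_nI)D^{-1/2}=\mathrm{Cov}[w]+I-VV^T\asymp I+HH^T+JJ^T.\tag{14}$$

Indeed, adding $I-VV^T$ to the last block of $\mathrm{Cov}[(s,R,\psi)]$ gives a matrix comparable to the identity.

The vector $\tilde z_n=(\Sigma+\tau_nI)^{-1/2}\bar x$ equals $Lw$ with $L^TL=\Lambda^{-1}$. Thus (14) gives the bounds of (W1) for $\tilde z_n$.

Conversely, any $Mw$ is the image of $\tilde z_n$ under a matrix of squared norm $\|M\Lambda M^T\|$. Let $\Pi$ project away from the columns of $H$ and $J$, and let $\Pi'$ project away from $H^+J$, where $H^+$ is the pseudo-inverse. Applying this observation to $\Pi$ and to $M=\Pi'H^+$ gives the conclusion of (W2) for $\tilde z_n$, with $\|M\|^2\le Cd/n$.

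We now compare $\tau_n$ with the parameter used by the encoder. The matrices $\Sigma$ and $B\,\mathrm{Cov}[\phi]B^T$ differ by rank at most $2d+2$, so their effective dimensions differ by at most $2d+2$. By Lemma 4, the effective dimension of the latter at $\tau_n$ is

$$\mathrm{tr}\big[\mathrm{Cov}[\psi](\mathrm{Cov}[\psi]+I-VV^T)^{-1}\big]=(1+o(1))n.$$

For $n\ge8d$, it follows that $\mathrm{df}_\Sigma(\tau_{n/2})<n<\mathrm{df}_\Sigma(\tau_{2n})$. Hence $z^{(n)}$ is the image of $\tilde z_{2n}$ under a contraction, and $\tilde z_{n/2}$ is the image of $z^{(n)}$ under a contraction. This proves (W1) and (W2).

For (W3), let $\tau\le\tau_{m/2}$ be the parameter defining $z$, and use the ridge regression identity

$$d-|U|^2=\min_W\big\{\mathrm E|s-W\bar x|^2+\tau|W|^2\big\}.\tag{15}$$

Insert $W=MD^{-1/2}$ from the filter of size $m/2$. Then $s-W\bar x=(I-\Pi')s-M\psi$ and $\tau|W|^2\le|M|^2\le Cd^2/m$. Since $d^2/m\ge1$, (W3) follows.

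For general $B_0$, rescale so that $I\preceq G:=(B_0^TB_0)^{-1}\preceq\kappa^2I$. Let $\Sigma_1=\mathrm{Cov}[B_0^{-1}x]$, so that $\Sigma+\tau I=B_0(\Sigma_1+\tau G)B_0^T$. If $\mathrm{df}_\Sigma(\tau)=\mathrm{df}_{\Sigma_1}(\tau')$, monotonicity gives $\tau\le\tau'\le\kappa^2\tau$, and hence $\tau G\asymp\tau'I$. The whitened versions of $x$ and $B_0^{-1}x$ therefore differ by a bounded matrix with bounded inverse, and the penalties in (15) are comparable. All three properties persist.

### 4.8 Derivation of the linearization error

*Upper bound on the residual.* Put $Y=\mathrm{cum}(s;z,z^\circ,\dots,z^\circ)$. With the representation (W1) of $z$, let $U'=L(H+\Delta)$. Then $|U-U'|=|LJ\,\mathrm E[Rs^T]|\le C$, and

$$T-U'Y=L\big\{\mathrm{cum}(\psi;z,z^\circ,\dots,z^\circ)-\Delta Y\big\}+LJ\,\mathrm{cum}(R;z,z^\circ,\dots,z^\circ).$$

Expand $z$ and $z^\circ$ by (W1) and apply Lemma 5. All coefficient matrices are bounded, so they increase $|\cdot|_{(2d)}$ by at most a constant factor. The two occurrences of $\Delta Y_0$ cancel. The tensors $d^{-1}H\otimes H$ become bounded images of $d^{-1}LH\otimes LH$, which has bounded Frobenius norm. Therefore

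$$|T-U'Y|^2_{(2d)}\lesssim d(m/d)^{\epsilon/2}.\tag{16}$$

*Lower bound on the signal.* Now take $\psi$, $\psi^\circ$ and $Y_0$ from the filters in (W2). For some matrix $N$ of bounded norm,

$$YN=\mathrm{cum}(s;\Pi\psi,\ \Pi's+M\psi^\circ,\dots,\Pi's+M\psi^\circ).$$

By Lemma 5(a), this differs negligibly from $Y_0(\Pi\otimes\Pi'\otimes\dots\otimes\Pi')$. Removing $\Pi$ changes the tensor by squared norm at most $C|Z_k|^2_{(2d)}\lesssim d$. Since $Z_k$ is symmetric in its source indices, removing one $\Pi'$ changes it by squared norm at most $\|Y_0\|^2\lesssim m/d+\sqrt m\lesssim d$. Thus $|YN-Y_0|^2\lesssim d$.

For every matrix $F$ of bounded operator norm, Lemma 5(b) now gives

$$\lambda|F|^2\le|FY_0|^2+|F^TF|\,|Y_0Y_0^T-\lambda I|\lesssim|FY|^2+d+\sqrt m\,|F|.$$

Since $\lambda\asymp m/d$, it follows that

$$|F|^2\lesssim\frac dm|FY|^2+\frac{d^2}m.\tag{17}$$

*Conclusion.* The matrix $PP^TT$ is a best approximation of $T$ of rank at most $d$, and $U'Y$ has rank at most $d$. Their difference $S=PP^TT-U'Y$ therefore satisfies

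$$|S|^2\le2\langle T-U'Y,S\rangle\le2|T-U'Y|_{(2d)}|S|.$$

Take $F=(I-PP^T)U'$. Then $|FY|\le|S|$, so (16), (17) and $|U-U'|\le C$ yield

$$|(I-PP^T)U|^2\lesssim d(d/m)^{1-\epsilon/2}.$$

Because $\mathrm{Cov}[u]\preceq I$, the singular values $\sigma_j$ of $\mathrm E[us^T]=P^TU$ lie in $[0,1]$. Choosing $\Omega$ as its orthogonal polar factor gives

$$\mathrm E|u-\Omega s|^2\le2d-2\sum_j\sigma_j\le2(d-|P^TU|^2)=2(d-|U|^2)+2|(I-PP^T)U|^2.$$

By (W3), the error per source is $\lesssim(d/m)^{1-\epsilon/2}$. Finally, $d/m\le5(d/r+1/d)^{1-\epsilon/2}$ and $(1-\epsilon/2)^2\ge1-\epsilon$. This proves (4). $\square$

### 4.9 Derivation of the lower bounds

(a) Let the rows of $V$ be an orthonormal basis of the row space of $B_1$. Every linear function of $\bar x$ has the form $Ww$. By (9), $\mathrm{Cov}[(s,R,\psi)]\succeq cI$, so

$$\mathrm E|Ww-s|^2\ge c\big(|WH-I|^2+|W|^2\big)\ge c\,\mathrm{tr}\big[(I+H^TH)^{-1}\big]\ge\frac{cd}{1+\|H\|^2}.$$

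Equation (10) gives $\|H\|^2\le C(1+r/d)$, which proves (a).

(b) Take $B=\mathrm{diag}(I_d,tI)$. With probability tending to one, the first $d$ bases have nonsingular covariance and satisfy (a) with $r=d$. On this event, as $t\to0$, the span of the first $d$ principal components converges in $L^2(s)$ to the span of those centered bases. The optimal linear error converges as well. Choosing $t>0$ small enough for the given dimensions, and decreasing $c$, proves (b). $\square$
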